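# Scalability versus Finality-Duration: Near-Tight Trade-offs for Black-Box Verification under Adaptive Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. showed that a blockchain cannot combine scalability, constant finality-duration, and verification of every block by a constant fraction of the nodes. They asked whether their trade-off between the first two properties can be improved. We study this question with the verification quota replaced by its purpose: every honest node must learn which blocks are valid.

In our model, $m$ synchronous nodes receive an ordered batch of $n$ blocks. Each node can run a black-box verification $q$ times per round, and communication is free. An adversary adaptively corrupts a constant fraction $\beta$ of the nodes, acting between rounds.

Suppose the adversary is computationally unbounded and reads all messages. For every $0<\beta<1$, we prove that the least capacity permitting finality in $T\le\log_2 n$ rounds is $q=\tilde\Theta(n/m+n^{1/T})$. With an honest majority, broadcast, constant $q$ and $m\ge Cn\log n$, the optimal finality-duration is $(1+o(1))\ln n/\ln\ln n$.

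We also determine what a trusted coordinator achieves against a dishonest majority that learns, after each round, who verified what. Let $1-1/L<\beta<1-1/(L+1)$ for an integer $L\ge2$, and let $q\ge 2L^2$ be at most polylogarithmic. The largest batch for constant $T$ is then $\tilde\Theta(m^{1-(1-1/L)^{T-1}})$, and a nearly linear batch takes $\Theta(\log\log m)$ rounds.

## 1 Introduction

In a classical blockchain such as Bitcoin [1], each node checks every block. An honest node therefore rejects an invalid block even when most other nodes are corrupted. The price is that the whole system checks blocks no faster than one machine. Sharding divides this work among small committees, but an adaptive adversary can corrupt a committee once it knows the members.

Chen, Xu, Gao, Sunny, Kasichainula and Shi [2] described this tension through three properties: scalability, low finality-duration, and $\alpha$-partial verification. The last means that an $\alpha$ fraction of the nodes checks each block. They proved that the three are incompatible for constant $\alpha$. They also designed a fully verified non-linear blockchain with throughput $s$ and finality-duration $O(s\log s)$, and left open whether a better trade-off exists.

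The quota $\alpha$ is itself an obstacle to answering this question. If a node checks $q$ blocks per round, the quota limits sustained throughput to $q/\alpha$, however long we wait. In particular, full verification at throughput $s$ needs machines whose speed grows with $s$. On the other hand, an impossibility result about the quota leaves open that a system with far fewer checks is equally safe. We therefore ask:

*If every honest node must reach the correct verdict on every block, how many rounds does a system of bounded machines need?*

**Our contributions.** We consider $m$ nodes, a batch of $n$ blocks, $q$ verifications per node per round, and a deadline of $T$ rounds. As in [2], verification is an indivisible operation and is the resource being counted. The network is synchronous. Between rounds, the adversary may corrupt nodes up to a total of $\beta m$.

We first treat *transparent* systems, in which a computationally unbounded adversary reads all messages.

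1. **Impossibility.** For every fixed $\beta>0$, security forces $n\le(O(qT))^T$, even with broadcast and a perfect public random beacon (Theorem 1). Thus bounded machines cannot combine security, scalability and constant finality-duration.

2. **A matching construction.** For every fixed $\beta<1$ and $T\le\log_2 n$, capacity $q=\tilde O(n/m+n^{1/T})$ suffices using only point-to-point messages (Theorem 2). This is optimal up to polylogarithmic factors. In particular, a batch of $m$ blocks can be decided with polylogarithmic work per node in $\Theta(\log m/\log\log m)$ rounds.

3. **The leading constant.** With $\beta<1/2$, broadcast, constant $q$ and $m\ge Cn\log n$, the optimal finality-duration is $(1+o(1))\ln n/\ln\ln n$ (Theorem 3 and Corollary 2).

Under an honest majority, cryptographic sortition avoids the first bound, because a committee can vote before the adversary can react. Full verification, however, also withstands a dishonest majority. Our last result shows that this stronger guarantee still costs time when trusted help is available.

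4. **Trusted coordination.** Let $1-1/L<\beta<1-1/(L+1)$ with $L\ge2$, and put $\rho=1-1/L$. Allow a trusted coordinator with private channels, but let the adversary learn after each round who verified what. For $q\ge2L^2$, the largest secure batch is
$$\min\{mq,\; m^{1-\rho^{T-1}}q^{L(1-\rho^T)}\},$$
up to factors polynomial in $T$ and $\log m$ (Theorem 4). Sortition alone attains this bound.

## 2 Related Work

Avarikioti et al. [3] rule out robust sharding against an adaptive adversary in their model of sharded ledgers. Free2Shard [4] resists adaptive corruption by letting nodes allocate themselves to shards. Algorand [5] hides committee members by cryptographic sortition until they speak. OptChain [6] studies optimal throughput as a function of the error probability, against a weakly adaptive minority. Our subject is the dependence of throughput on the deadline.

Fraud proofs [7], coded verification [8] and succinct validity proofs use the internal structure of the verification procedure. They lie outside the black-box model of [2] and of this paper.

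### 2.1 Data Retrieval and Earlier Techniques

**Data retrieval.** The closest work is on the Download problem of Augustine et al. [9, 10]. There, $m$ peers must all learn $n$ bits from a source that is expensive to query. Reading a query as a verification gives our problem. For any fixed $\beta<1$, the results of [10] are as follows.

| Rounds | Queries per node | Communication |
|---|---|---|
| $2$ | $\tilde O(n/m+\sqrt n)$ | point-to-point |
| $O(\log n)$ | $\tilde O(n/m)$ in expectation | point-to-point |
| $O(\log^2n)$ | $\tilde O(n/m)$ | broadcast |
| $O(n\log m)$ | $\tilde O(n/m)$ | point-to-point |

That paper also proves a lower bound for a single round. Asynchronous networks are treated in [11].

To our knowledge, Theorem 1 is the first superconstant round lower bound for near-optimal query complexity with unrestricted messages. Theorem 2 gives $\tilde O(n/m+1)$ queries in the worst case, without broadcast, in $O(\log n/\log\log n)$ rounds. The earlier protocols retain some advantages. The first three tolerate a corrupted set that moves between rounds, and the last uses short messages. Our messages may have about $n$ bits.

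Meister and Valiant [12] study a related problem, approximate recovery from mostly unreliable evaluators with a few verified values.

**Techniques.** Filtering reports by popularity and then querying positions where they disagree comes from [10]. Separating strings by few positions goes back to Bondy [13]. Padding two distributions to a common one is standard in robust statistics [14]. Spreading a fault budget over rounds appears in Fekete's bounds for approximate agreement [15]. Theorem 3 uses player elimination [16], and the recursion in Theorem 4 resembles Valiant's analysis of parallel maximum finding [17].

## 3 The Abstract Model

An ordering mechanism, which may be a chain or a DAG, supplies all $m$ nodes with the same batch of $n$ blocks. Their validity is an unknown vector $x\in\{0,1\}^n$, where $x_j=1$ means that block $j$ is invalid. *Verifying* block $j$ returns $x_j$. Nodes have no other direct access to $x$.

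Each round has three steps.

- **Corruption.** The adversary, which knows $x$, may corrupt more nodes. Corruption is permanent and affects at most $\beta m$ nodes in total. We write $\gamma=1-\beta$.
- **Verification.** Each honest node tosses coins and verifies at most $q$ blocks.
- **Communication.** Each node sends one message to every node, itself included, over authenticated channels. Corrupted nodes may see the honest messages first, and may send different messages to different recipients.

Where a *broadcast* channel is assumed, it delivers the same message to everyone even if the sender is corrupted.

**Definition 1 (Security).** A system has error $\delta$ if, for every $x$ and every adversary, with probability at least $1-\delta$ all nodes that remain honest output $x$.

**Definition 2 (Finality-duration).** The finality-duration is the number $T$ of rounds after which the nodes output.

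**Definition 3 (Scalability).** A family of systems is scalable if $n/T\to\infty$ as $m\to\infty$.

Processing batches consecutively gives throughput $n/T$. Conversely, a pipelined system that admits $s$ blocks in one round and decides them within $T$ rounds solves our problem with $n=s$.

We distinguish two kinds of system.

- In a **transparent system**, the adversary is computationally unbounded and reads every message. The system may have a beacon that gives a fresh random value to everyone, including the adversary, before each corruption step.
- A **coordinated system** has an additional incorruptible party with unlimited computing power. It cannot verify blocks and is not told who is corrupted. It may interact privately with all nodes just before and just after each verification step. At the end of each round, the adversary learns which blocks each node verified.

The last assumption holds whenever verification is publicly attributed, as it is for the verification rewards of [2].

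Our lower bounds allow hidden coins, and let a node choose each verification after seeing its previous answers. Our constructions choose all verifications of a round at once. They remain secure if the adversary sees every coin as soon as it is tossed.

Asymptotic constants may depend on $\beta$, and tildes hide polylogarithmic factors. We write $e_j$ for the vector whose only $1$ is at position $j$. For a sum $X$ of independent indicators with mean $\mu$, and $0<\theta<1$, we use the Chernoff bounds
$$\Pr[X\le(1-\theta)\mu]\le e^{-\theta^2\mu/2},\qquad \Pr[X\ge(1+\theta)\mu]\le e^{-\theta^2\mu/3}.$$

## 4 Impossibility Result

Every system of either kind with error at most $1/4$ satisfies
$$n\le 2mqT.\tag{1}$$
To see this, run it on $x=0$ without corruption. Some block $j$ is verified with probability at most $mqT/n$. With the same coins, the runs on $0$ and $e_j$ coincide unless $j$ is verified. Their outputs must differ with probability at least $1/2$, which gives (1).

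For short deadlines there is a much stronger bound, which does not improve when nodes are added.

**Theorem 1.** *Let $0<\beta<1/2$. Every transparent system with error at most $1/4$ satisfies*
$$n<\lceil 8qT/\beta\rceil^{T},$$
*even if it has broadcast and a beacon. For $\beta\ge1/2$, the bound holds with $1/3$ in place of $\beta$.*

The attack makes the transcript look the same whether all blocks are valid or one is invalid. It maintains a shrinking set of blocks that could be the invalid one. It need not find the nodes that verified these blocks.

*Proof.* The last sentence follows from the rest, since an adversary need not use its whole budget.

Put $B=\lceil8qT/\beta\rceil$ and suppose that $n\ge B^T$. Let $S_0=\{1,\dots,B^T\}$. For $r=1,\dots,T$, let $S_r$ be a uniformly random subset of $S_{r-1}$ of size $B^{T-r}$. Write $S_T=\{J\}$. We compare the inputs $0$ and $e_J$. Append a round $T+1$, without verification, in which the nodes announce their outputs, and set $S_{T+1}=S_T$.

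Fix the sets, a node, and a transcript through round $r-1$ together with the beacon value of round $r$. Consider an *isolated run* of this node. It uses fresh coins, receives the messages and beacon values in the transcript, and has its verifications answered according to an input $z$.

Let $P^z_r(y)$ be the probability that this run reproduces the node's messages in rounds $1,\dots,r-1$ and sends the tuple of messages $y$ in round $r$. Let $R^j_r(y)$ be the probability, on input $e_j$, that the same event occurs and that $j$ is first verified in a round $t\le r$ with $j\in S_t$. Define
$$W_r(y)=P^0_r(y)+\sum_jR^j_r(y).$$
We write $P^z_{r-1}$ and $W_{r-1}$ for the preceding round's quantities, evaluated at the messages in the transcript. Initially $P^z_0=W_0=1$. Note that $\sum_yP_r^z(y)=P^z_{r-1}$.

Finally, let $a_j$ be the probability that the isolated run on input $0$ reproduces the first $r-1$ rounds and first verifies $j$ in round $r$.

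**Claim 1.** *For $x\in\{0,e_J\}$ we have $W_r(y)\ge P_r^x(y)$. Moreover,*
$$\sum_yW_r(y)=W_{r-1}+\sum_{j\in S_r}a_j,\qquad \sum_ja_j\le qW_{r-1}.$$

*Proof.* With the same coins, the runs on $0$ and $e_j$ agree until $j$ is verified. Since $J$ belongs to every $S_t$, this gives $P_r^{e_J}(y)\le P_r^0(y)+R_r^J(y)$, and the first assertion follows.

When we sum $R_r^j(y)$ over $y$, the rounds $t<r$ contribute the preceding value of $R^j$. The round $t=r$ contributes $a_j$ if $j\in S_r$, and nothing otherwise. This proves the identity.

A run verifies at most $q$ blocks in round $r$, so $\sum_ja_j\le qP^0_{r-1}\le qW_{r-1}$. ∎

Put
$$Z_r=\frac{\sum_yW_r(y)}{W_{r-1}}\ge1.$$
Define a *reference process* in which the beacon behaves as usual and each node independently sends $y$ with probability $W_r(y)/(Z_rW_{r-1})$. Each node uses its own $W$ and $Z$. Along this process $W_r$ is positive almost surely.

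On input $x\in\{0,e_J\}$, the adversary acts as follows, ignoring its budget for now. In round $r$ it corrupts each remaining honest node independently with probability $1-1/Z_r$. Each corrupted node then independently sends $y$ with probability proportional to
$$D_r(y)=W_r(y)-P_r^x(y)\ge0.$$

**Claim 2.** *For either input, the transcript has the law of the reference process.*

*Proof.* We prove this by induction, together with the following statement. Given the sets and the transcript through round $r$:

- the pairs consisting of a node's corruption status and its coins are independent across nodes;
- a node is honest with probability $P^x_r/W_r$;
- if it is honest, its coins are those of an isolated run conditioned on reproducing its messages.

This holds for $r=0$. Suppose it holds for $r-1$. After the corruption step of round $r$, a node is honest with probability $P^x_{r-1}/(Z_rW_{r-1})$. The complementary probability is $\sum_yD_r(y)/(Z_rW_{r-1})$. In particular, the rule for corrupted nodes is well defined whenever it is needed.

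It follows that
$$\Pr[\text{honest and sends }y]=\frac{P_r^x(y)}{Z_rW_{r-1}},\qquad
\Pr[\text{corrupted and sends }y]=\frac{D_r(y)}{Z_rW_{r-1}}.$$
Their sum is the reference probability. Given the past transcript, the nodes act independently, so conditioning on their new messages preserves independence. Bayes' rule gives the other two statements. ∎

We now count corruptions. In the reference process, the transcript before round $r$, the weight $W_{r-1}$ and the numbers $a_j$ depend on the sets only through $S_1,\dots,S_{r-1}$. Given these, each element of $S_{r-1}$ belongs to $S_r$ with probability $1/B$. Claim 1 gives $\mathbb E[Z_r-1]\le q/B$. Also $Z_{T+1}=1$.

Since $1-1/Z_r\le Z_r-1$, the expected number of corruptions on either input is at most
$$mqT/B\le\beta m/8.$$
The budget is therefore exceeded with probability at most $1/8$. An adversary that abandons the attack just before this happens is legal.

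By security, on either input the unrestricted attack ends with a majority announcing the true input with probability at least $1-1/4-1/8=5/8$. Thus a majority announces $0$ with probability at least $5/8$ on input $0$, and at most $3/8$ on input $e_J$. This contradicts Claim 2. ∎

**Remark.** The proof applies even if nodes only have to decide whether some block is invalid. Also, a round without verification has $Z_r=1$, and we may take $S_r=S_{r-1}$ in it. Additional communication rounds, including a public setup phase, therefore do not help.

## 5 Attaining the Trade-off

**Theorem 2.** *Let $\beta<1$, $T\ge2$ and $0<\delta<1$. Let $n\ge2$ be a power of two, and put $\lambda=1+\log_2n$. If*
$$q\ \ge\ \frac{2T\lambda}{\gamma}\,\max\left\{\lambda n^{1/T},\ \frac{8n}{m}\ln\frac{2nT}{\delta}\right\},\tag{2}$$
*then there is a transparent system with finality-duration $T$ and error $\delta$. It uses neither broadcast nor a beacon.*

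Other batch sizes are handled by padding. We assume $q<n$, since otherwise every node can verify everything.

Following [10], nodes report on longer and longer intervals of the batch. The difficulty is the hard limit $q$. The adversary can concentrate false reports on one interval and make it too expensive to resolve. Without broadcast, it can also do this differently for each recipient.

We therefore let each node keep its own partition of the batch and merge only where it can afford to. Some honest nodes will hold wrong information about some intervals. The main point is that, at any position, their number grows only additively from round to round.

### 5.1 Construction

An *interval* means a dyadic interval of $\{1,\dots,n\}$. There are fewer than $2n$ intervals, and each position lies in $\lambda$ of them. Any two intervals are nested or disjoint.

**Definition 4 (Reports and decoders).** A *report* is a pair $(I,y)$, where $I$ is an interval and $y\in\{0,1\}^I$. A set of reports *covers* a string $z$ if every position of $z$ lies in the interval of a report that agrees with $z$ throughout that interval.

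A *decoder* for $I$ consists of a set $U\subseteq I$ with $|U|\le q$ and a map $f:\{0,1\}^U\to\{0,1\}^I$. Running it means verifying $U$ and computing $f(x|_U)$. It is *correct* if the result is $x|_I$.

We say that $U$ *separates* a family of strings if their restrictions to $U$ are distinct. A new string agrees on $U$ with at most one member of such a family. Hence it can be added to the family at the cost of at most one more position. In particular, any $k$ distinct strings are separated by at most $k-1$ positions.

**Lemma 1.** *Given at most $q$ reports with intervals inside $I$, one can construct a decoder for $I$ that is correct whenever the reports cover $x|_I$.*

*Proof.* For an interval $G\subseteq I$, let $\mathcal F(G)$ be the strings on $G$ covered by the reports with intervals inside $G$. If $G$ has halves $G_0,G_1$, then $\mathcal F(G)$ consists of $\mathcal F(G_0)\times\mathcal F(G_1)$ and the strings reported on $G$ itself. If $G$ is a single position, it consists only of the latter.

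We construct separating sets from the bottom up. The union of the sets for $G_0$ and $G_1$ separates the product. Each report on $G$ then costs at most one more position. In total, at most $q$ positions separate $\mathcal F(I)$.

The decoder verifies these positions and returns the matching member of $\mathcal F(I)$, or the zero string if there is none. ∎

Set
$$b=\frac{\gamma q}{2T\lambda^2},\qquad \eta=\frac{\gamma m}{T},\qquad N_1=\frac{2n}{q},\qquad N_{r+1}=\max\{1,N_r/b\},\qquad k_r=\frac{\eta}{2\lambda N_r}.$$

Each node keeps a partition of the batch into intervals, called its *pieces*, and a decoder for each piece. Initially all pieces have length $2^{\lfloor\log_2q\rfloor}$, and each decoder verifies its whole piece.

In round $r=1,\dots,T-1$, a node does the following.

1. It chooses one of its pieces uniformly at random, runs the decoder, and sends the resulting report to everyone.
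2. It accepts at most one report from each sender. A report received from at least $k_r$ senders in this round is a *candidate*.
3. It calls an interval *light* if at most $q$ candidates have their intervals inside it.
4. Its new pieces are the maximal intervals among its old pieces and the light intervals. Each light piece $I$ receives the decoder of Lemma 1 for the candidates inside $I$. Any other piece is an old piece and keeps its decoder.

We will show that a single piece remains after round $T-1$. In round $T$, the node runs the decoder of that piece and outputs the result. The limit of $q$ verifications per round holds in every execution.

### 5.2 Finality-duration and Security Analysis

By (2), $b\ge n^{1/T}\ge1$. Hence $N_r$ is nonincreasing. Since $q\ge2b$, we also have $N_1\le b^{T-1}$, and so
$$N_{T-1}\le b.\tag{3}$$

#### 5.2.1 Finality-duration

**Lemma 2.** *At the start of round $r$, every honest node has at most $N_r$ pieces. In round $T-1$, the whole batch is light for every honest node.*

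*Proof.* The initial pieces have length greater than $q/2$, which settles $r=1$.

In round $r$, a node has at most $m/k_r=qN_r/(\lambda b)$ candidates. If $N_r\le\lambda b$, the whole batch is light and becomes one piece. By (3), this case applies in round $T-1$.

Suppose that $N_r>\lambda b$. Intervals of the same length are disjoint, so at most $N_r/(\lambda b)$ intervals of each length are not light. The new pieces are the leaves of a full binary tree. Its internal vertices are intervals of length at least two that are not light. The number of pieces is therefore at most
$$1+(\lambda-1)\frac{N_r}{\lambda b}\le\frac{N_r}{b}.\qquad∎$$

#### 5.2.2 Security

Let $H_r$ be the set of nodes that are honest after the corruption step of round $r$. A node is *correct at $j$* if its piece containing $j$ has a correct decoder.

**Lemma 3.** *With probability at least $1-\delta$, the following holds for every $r<T$ and every interval $I$. If at least $\eta/\lambda$ nodes of $H_r$ start round $r$ with $I$ as a piece with a correct decoder, then $(I,x|_I)$ is a candidate for every node of $H_r$.*

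*Proof.* Condition on everything through the corruption step. The nodes in question choose $I$ independently, each with probability at least $1/N_r$. The expected number that do so is at least $2k_r$. Thus fewer than $k_r$ do so with probability at most $e^{-k_r/4}$.

By (2),
$$k_r\ge k_1=\frac{\gamma mq}{4T\lambda n}\ge4\ln\frac{2nT}{\delta}.$$
A union bound over intervals and rounds completes the proof. ∎

From now on, assume the event of Lemma 3.

**Lemma 4.** *For every $r<T$ and every position $j$, at most $(r-1)\eta$ nodes of $H_r$ are incorrect at $j$ at the start of round $r$.*

*Proof.* All initial decoders are correct. Assume the statement for round $r$, and put
$$g=|H_r|-(r-1)\eta\ge2\eta.$$
At every position, at least $g$ nodes of $H_r$ are correct.

Fix $j$. Among the nodes of $H_r$ that are correct at $j$, select the $\lceil g-\eta\rceil$ whose pieces containing $j$ are longest, breaking ties arbitrarily. We show that every selected node $v$ is still correct at $j$ after the round.

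Let $G$ be the new piece of $v$ containing $j$. If $G$ is not light, its decoder is unchanged and we are done. Suppose that $G$ is light, and take any $j'\in G$. Consider the at least $g$ nodes of $H_r$ that start the round correct at $j'$. For each of them, the piece containing $j'$ either lies inside $G$ or strictly contains $G$.

In the second case, that piece also contains $j$. Its owner is therefore correct at $j$, with a piece strictly longer than the old piece of $v$. By the selection of $v$, fewer than $g-\eta$ nodes are of this kind.

So more than $\eta$ of these nodes have their piece inside $G$. These pieces all contain $j'$, so they take at most $\lambda$ values. One of them is shared by at least $\eta/\lambda$ nodes. By Lemma 3, its true report is a candidate for $v$.

Since $j'$ was arbitrary, the candidates inside $G$ cover $x|_G$. By Lemma 1, the new decoder is correct.

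Thus at least $g-\eta=|H_r|-r\eta$ nodes of $H_r$ end the round correct at $j$. At most $r\eta$ are incorrect, and the same is true within $H_{r+1}\subseteq H_r$. ∎

*Proof of Theorem 2.* By Lemma 4, at each position at least $2\eta$ honest nodes are correct at the start of round $T-1$. At least $\eta/\lambda$ of them have the same piece there. By Lemma 3, the candidates of every honest node therefore cover $x$.

By Lemma 2, the whole batch is light in that round. Every honest node thus obtains a correct decoder for the whole batch, whatever its earlier errors were. It outputs $x$ in round $T$. ∎

**Corollary 1.** *Fix $0<\beta<1$. For $1\le T\le\log_2n$ and error $1/n\le\delta\le1/4$, the least capacity of a transparent system is*
$$q=\tilde\Theta(n/m+n^{1/T}).$$
*If $n=m$ and $q=\lceil\log^c m\rceil$ for a fixed $c\ge4$, the optimal finality-duration is $\Theta(\log m/\log\log m)$.*

*Proof.* Inequality (1) and Theorem 1 give $q=\Omega((n/m+n^{1/T})/T)$. Theorem 2 matches this up to polylogarithmic factors when $T\ge2$, and $q=n$ suffices when $T=1$.

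For the second assertion, apply Theorem 2 with $T=\lceil\log_2m/\log_2\log_2m\rceil$. The lower bound is Theorem 1. ∎

### 5.3 One Verification per Round

With broadcast and an honest majority, the nodes can agree to ignore the parties to a dispute. This removes the logarithmic overhead in $q$.

**Theorem 3.** *Let $0<\beta<1/2$ and $\kappa=1-2\beta$. Suppose that*
$$m\ge\frac{8n}{\kappa}\ln\frac{nT}{\delta}\qquad\text{and}\qquad n<\left(\frac{\kappa T}{2\beta}\right)^T.$$
*Then there is a transparent system with broadcast that has $q=1$, finality-duration $T$ and error $\delta$.*

*Proof.* Initially all nodes are *active* and all blocks are *open*. Let $n_r$ be the number of open blocks after round $r$, so that $n_0=n$.

In round $r$, each active node verifies a uniformly random open block and broadcasts one vote with the result. Put $k=\lceil\kappa m/(2n_{r-1})\rceil$. If both values for a block receive at least $k$ votes from active nodes, the block stays open, and the first $k$ voters on each side become inactive. Otherwise the block is closed with the value that has more votes. Broadcast makes these updates the same for all honest nodes.

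Exactly half of the inactive nodes were removed for a false vote, and all of those are corrupted. Hence at most $\beta m$ honest nodes are inactive, and at least $\kappa m$ honest nodes are active.

An open block therefore receives at least $k$ honest votes, except with probability $e^{-\kappa m/(8n)}\le\delta/(nT)$. By a union bound, with probability at least $1-\delta$ every closed block receives its true value.

Suppose that a block is still open after round $T$. Round $r$ deactivates at least $\kappa mn_r/(2n_{r-1})$ corrupted nodes. Consequently
$$\sum_{r=1}^T\frac{n_r}{n_{r-1}}\le\frac{2\beta}{\kappa}.$$
The inequality of arithmetic and geometric means gives $n_T\le n(2\beta/(\kappa T))^T<1$, a contradiction. ∎

**Corollary 2.** *Fix $q\ge1$ and $0<\beta<1/2$. Let $m\ge24n\ln n/(1-2\beta)$ and $1/n\le\delta\le1/4$. The optimal finality-duration of a transparent system with broadcast is*
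$$(1+o(1))\frac{\ln n}{\ln\ln n}.$$

*Proof.* For any constant $c>0$, the least $T$ with $(cT)^T>n$ is $(1+o(1))\ln n/\ln\ln n$. Apply Theorems 1 and 3. ∎

**Remark.** The throughput $s=n/T$ satisfies $\ln s\sim\ln n$. In this setting, the optimal trade-off is therefore $T\sim\ln s/\ln\ln s$.

## 6 Trusted Coordination and a Dishonest Majority

A coordinator can draw committees after the corruption step. Under an honest majority, committees of logarithmic size then decide their blocks in one round. We now show what happens when the majority is dishonest.

Fix an integer $L\ge2$ and put $\rho=1-1/L$. For real $Q,M\ge1$, define
$$F_t(Q,M)=Q^{L(1-\rho^t)}M^{1-\rho^{t-1}},\qquad \Phi_t(Q,M)=\min\{QM,F_t(Q,M)\}.$$
The sequence $F_t$ is nondecreasing and satisfies
$$F_1=Q,\qquad F_{t+1}=QM^{1/L}F_t^{\rho}.\tag{4}$$
In particular, $F_t\ge M$ implies $F_{t+1}\ge QM$.

**Theorem 4.** *Let $1-1/L<\beta<1-1/(L+1)$. There is a constant $C$, depending only on $\beta$, such that:*

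*(i) Every coordinated system with error at most $1/4$ has $n\le CT^L\Phi_T(q,m)$.*

*(ii) If $q\ge2L^2$, $0<\delta\le1/4$ and $n\le\Phi_T(q,m)/(C\ln(mT/\delta))$, there is a coordinated system with finality-duration $T$ and error $\delta$. Its coordinator only announces a random assignment of nodes to tasks in each round.*

### 6.1 Impossibility

With an honest fraction below $1/L$, the adversary can make $L$ different behaviours of a node equally likely. To learn anything about a disputed block, the system must have one node verify it together with at least $L-1$ other disputed blocks. The adversary shrinks the disputed set just fast enough to prevent this.

*Proof of Theorem 4(i).* Put $\varepsilon=\beta-\rho>0$. For bounded $m$, the assertion follows from (1) and $\Phi_T(q,m)\ge q$. We may therefore assume that $m$ is large.

Let $Q=\lceil40qT/\varepsilon\rceil$. Since $\Phi_T(2Q,m)\le(2Q/q)^L\Phi_T(q,m)$, it suffices to rule out $n\ge\Phi_T(2Q,m)$.

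Suppose this inequality holds. By (1), $n<2Qm$, so
$$F_T(2Q,m)\le n<2Qm.$$
By (4), $F_t(2Q,m)<m$ for every $t<T$. Define
$$n_T=1,\qquad n_{T-1}=Q,\qquad n_{r-1}=\lceil Qm^{1/L}n_r^{\rho}\rceil\quad(1\le r<T).$$
Induction gives $n_{T-t}\le F_t(2Q,m)$ for $1\le t\le T$. Hence $n_0\le n$ and $n_r\le m$ for $r\ge1$. It follows that $n_{r-1}\ge Qn_r$ for all $1\le r\le T$.

Let $S_0=\{1,\dots,n_0\}$, and let $S_r$ be a uniformly random subset of $S_{r-1}$ of size $n_r$. Write $S_T=\{J\}$. The blocks of $S_r$ are *live* in round $r$. A node becomes *touched* when it verifies a live block.

On each of the inputs $0$ and $e_J$, the adversary acts as follows, again ignoring its budget for now.

- It gives each node an independent uniform *type* in $\{0,\dots,L-1\}$, and corrupts all nodes of nonzero type at the start.
- A node of type $t\ge1$ runs the honest program with false answers to its verifications. The answer is $1$ for the $t$-th distinct live block that it verifies in a round, unless that block is really invalid. All other answers are $0$.
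- Every node touched in round $r$ is corrupted and silent from round $r+1$ on.

The last step is possible because the adversary learns who verified what.

Let the *history* comprise all coin tapes of the nodes and the coordinator, and all messages, verifications and answers so far. It does not include the types.

**Claim 3.** *On either input, given the sets and the history, the types of the untouched nodes are independent and uniform.*

*Proof.* The block $J$ is always live. An untouched node has therefore received only the answer $0$, whatever its type. Changing the types of untouched nodes leaves the history unchanged. ∎

Consider a node $i$ that is untouched before the verification step of round $r$. Let $V_i$ be the sequence of at most $q$ distinct blocks that it would verify in this step if all answers were $0$. Call the round *bad* if, for some such node, $V_i$ contains $J$ and at least $L-1$ other live blocks.

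**Claim 4.** *Given the sets and the same history, the answers in a round that is not bad have the same joint distribution on both inputs.*

*Proof.* If $J\notin V_i$, each type gives node $i$ the same answers on both inputs.

Otherwise $J$ is the $t$-th live block of $V_i$ for some $t\le L-1$. On input $0$, type $t$ receives $1$ exactly at $J$, and type $0$ receives only zeros. On input $e_J$, these two behaviours are exchanged. Every other type behaves identically on both inputs.

Claim 3 now gives the result. ∎

We can thus couple the two executions so that their histories agree unless a bad round occurs on input $0$. When they agree to the end, Claim 3 also lets us give the untouched nodes the same types in both.

On input $0$, the sequences $V_i$ of round $r$ depend on the sets only through $S_1,\dots,S_{r-1}$. Given these sets and the history, $J$ is uniform in $S_{r-1}$, and $S_r\setminus\{J\}$ is a uniform subset of the remaining elements. A given node therefore makes round $r$ bad with probability at most
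$$\frac{q}{n_{r-1}}\left(q\,\frac{n_r-1}{n_{r-1}-1}\right)^{L-1}.$$
This is zero for $r=T$. For $r<T$, it is at most
$$\frac{q^Ln_r^{L-1}}{n_{r-1}^L}\le\frac{(q/Q)^L}{m}.$$
A bad round thus occurs with probability at most $T(q/Q)^L\le1/40$.

Similarly, a node becomes touched in round $r$ with probability at most $qn_r/n_{r-1}\le q/Q$. By Markov's inequality, more than $\varepsilon m/2$ nodes are touched with probability at most $1/20$. For large $m$, more than $(\rho+\varepsilon/2)m$ nodes have nonzero type with probability at most $1/40$.

With probability at least $9/10$, none of these three events occurs. The histories then agree, and the nodes corrupted in the two executions lie in one common set of size at most $\beta m$. Some node is honest in both executions and gives the same output in both. That output is wrong in at least one of them.

This remains true if the adversary abandons the attack rather than exceed its budget. The two error probabilities therefore sum to at least $9/10$, although each is at most $1/4$. This is a contradiction. ∎

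### 6.2 Construction

Since $\gamma>1/(L+1)$, we can fix $\theta\in(0,1)$ with
$$\frac{1+\theta}{(1-\theta)\gamma}<L+1.$$
Put
$$u=\lfloor q/L^2\rfloor\ge2,\qquad M=\left\lfloor\frac{\theta^2\gamma m}{3\ln(2mT/\delta)}\right\rfloor.$$
If $M=0$, the hypothesis of (ii) gives $n\le q$ for large enough $C$, and there is nothing to prove. Assume $M\ge1$.

Each round before the last has a fixed list of $K\le M$ tasks. After the corruption step, the coordinator assigns every node an independent uniform task and announces the assignment. Put $\mu=m/K$.

By the Chernoff bounds and a union bound, with probability at least $1-\delta$ every task in every round receives at most $(1+\theta)\mu$ nodes, of which at least $(1-\theta)\gamma\mu$ are honest. Assume this event.

A recipient calls an answer to a task *popular* if at least $(1-\theta)\gamma\mu$ of the assigned nodes send it. By the choice of $\theta$, each recipient sees at most $L$ popular answers per task.

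Call the batch *$a$-listed* if it has a public partition into at most $a$ segments, and every honest node holds, for each segment, a list of at most $L$ strings that includes the true one. The lists may differ between nodes. A node can find the true string of a segment by verifying at most $L-1$ separating positions.

**Lemma 5.** *Let $a,d$ be positive integers with $ad^L\le M$. An $aud$-listed batch can be made $a$-listed in one round.*

*Proof.* Arrange the segments into $a$ larger segments, each made of $d$ groups of $u$ old segments. Add empty segments if necessary.

A task specifies a larger segment and an $L$-tuple of its groups, with repetition allowed. There are $ad^L\le M$ tasks. An assigned node finds the true strings of these groups and sends them to everyone. This takes at most $Lu(L-1)\le q$ verifications.

For each larger segment, a recipient lists all strings whose restriction to every one of its tasks is popular. The true string is on this list.

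Suppose the list contained $L+1$ distinct strings. At most $L$ positions separate them, and some task contains all these positions. That task would have $L+1$ popular answers, which is impossible. ∎

*Proof of Theorem 4(ii).* Initially the batch is $n$-listed, with the list $\{0,1\}$ for each block. A $u$-listed batch can be decided in one round by each node alone. Define
$$A_1=u,\qquad A_{t+1}=a_tu\lfloor(M/a_t)^{1/L}\rfloor,\qquad\text{where }a_t=\min\{A_t,M\}.$$
By Lemma 5 and induction, an $A_t$-listed batch can be decided in $t$ rounds.

Since $\lfloor z\rfloor\ge z/2$ for $z\ge1$,
$$A_{t+1}\ge(u/2)M^{1/L}\min\{A_t,M\}^{\rho}.$$
We claim that $A_t\ge\Phi_t(u/2,M)$. This holds for $t=1$. If $A_t\ge M$, then $A_{t+1}\ge(u/2)M$. If $A_t<M$, the induction hypothesis gives $A_t\ge F_t(u/2,M)$, and (4) gives $A_{t+1}\ge F_{t+1}(u/2,M)$. This proves the claim.

Finally, $u/2\ge q/(4L^2)$, so
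$$A_T\ge(4L^2)^{-L}\,\frac Mm\,\Phi_T(q,m)\ge\frac{\Phi_T(q,m)}{C\ln(mT/\delta)}$$
for a suitable constant $C$. ∎

**Corollary 3.** *Let $\beta$ be as in Theorem 4, let $2L^2\le q\le\log^{O(1)}m$, and let $1/m\le\delta\le1/4$. For constant $T$, the largest batch of a coordinated system is $\tilde\Theta(m^{1-\rho^{T-1}})$. For $n=\lfloor m/\log^cm\rfloor$ with fixed $c\ge2$, the optimal finality-duration is*
$$(1+o(1))\frac{\ln\ln m}{\ln(L/(L-1))}.$$

*Proof.* The first assertion is immediate from Theorem 4.

For the second, take the least $T$ with $\rho^{T-1}\le1/\log_2m$. Then $\Phi_T(q,m)\ge m/2$, so part (ii) applies for large $m$. Conversely, if $T\le\log m$, part (i) forces $m^{\rho^{T-1}}\le\log^{O(1)}m$. Taking logarithms twice gives the matching lower bound. ∎

**Remark.** With $60\%$ of the nodes corrupted, we have $L=2$. Up to polylogarithmic factors, two, three and four rounds then support batches of $m^{1/2}$, $m^{3/4}$ and $m^{7/8}$ blocks, and no more.

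## 7 Conclusion

The impossibility triangle of [2] persists for transparent systems when its verification quota is replaced by security against adaptive corruption. The necessary delay is small. With polylogarithmic capacity, a batch of $m$ blocks takes $\Theta(\log m/\log\log m)$ rounds. Against a dishonest majority that learns who verified what, a trusted coordinator lowers the delay for nearly linear batches to $\Theta(\log\log m)$.

These bounds concern the worst-case delay of a batch and count only black-box verifications. We have not determined the polylogarithmic factors, or the exponent in Theorem 4 at the boundary values $\beta=1-1/L$. It also remains open whether the same trade-offs hold with little communication per node, and whether rewards can make the constructions equilibria for rational nodes.
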